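# Defending against Contagious Attacks: Tight Bounds on the Resource Saved by Reallocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network security game of Bai et al. (2021), an attack spreads to distance $k$ from its origin, and the defender responds by moving resource between adjacent nodes. Their experiments show that this reallocation saves resource. We ask how large the saving can be.

We compare the resource needed for loss at most $L$ with reallocation to the resource needed for loss at most $(1+\epsilon)L$ without it. Over undirected networks with at most $n$ nodes, all thresholds, values and edge weights, and all $L$, the worst-case ratio is

$$\Theta\left(n^{1/(\lceil k/2\rceil+1)}+\min\left\{\frac nk,\ \sqrt{\frac{n}{k\epsilon}}\right\}\right)$$

for all $1\le k\le n$ and $\epsilon\ge0$, with absolute constants. If no loss is allowed, the first term alone is the answer. On planar networks, and on networks excluding a fixed complete minor, the worst-case ratio is $\Theta(1+\min\{n/k,1/\epsilon\})$, and trees attain this order.

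## 1 Introduction

Network security games describe how a limited resource should be spread over connected targets. In several models, resource placed at a node also protects its neighbors (Gan, An and Vorobeychik 2015; Li, Tran-Thanh and Wu 2020). Bai et al. (2021, 2023) observed that this is too optimistic for a contagious attack, since neighbors may need the resource at the same time. In their model the attack reaches every node within distance $k$ of its origin. The defender may then *reallocate* resource along edges, and a node loses whatever it sends.

They also study the *isolated model*, in which nothing moves. On their six datasets, avoiding all loss in the isolated model takes up to about 1.8 times as much resource as with reallocation. It is natural to ask how this ratio depends on the network and the attack.

One might expect reallocation to lose its use quickly as $k$ grows, because resource travels one step while the attack travels $k$ steps. We show that this is true when no loss is allowed. The next example shows that it fails otherwise.

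**Example 1.1.** Attach $m$ paths of length $2k+1$ to a center $s$. On each path, the neighbor of $s$ has value $1$ and the far end has value $m$. Other values are $0$, and all thresholds and edge weights are $1$. Suppose that loss $m$ is acceptable. Only an attack midway between the two valuable nodes of a path can exceed this loss. One unit of resource at $s$ suffices, since it can be sent into that path. Without reallocation, each path needs its own unit. The ratio is $m=\Theta(n/k)$.

The advantage in this example disappears if the isolated defender may lose $m+1$. We therefore allow that defender a factor $1+\epsilon$ in the loss, and determine how much of the advantage remains.

### 1.1 Our Results

We call the worst-case ratio of the two resource requirements the *gain of reallocation* (Definition 2.2). For undirected networks with at most $n$ nodes, $1\le k\le n$ and $\epsilon\ge0$, we prove the following.

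| Networks | Loss level $L$ | Gain of reallocation |
|---|---|---|
| General (Section 3) | $0$ | $\Theta\big(n^{1/(\lceil k/2\rceil+1)}\big)$ |
| General (Section 4) | worst case | $\Theta\big(n^{1/(\lceil k/2\rceil+1)}+\min\{n/k,\sqrt{n/(k\epsilon)}\}\big)$ |
| Trees, planar, $K_q$-minor-free (Section 5) | worst case | $\Theta(1+\min\{n/k,1/\epsilon\})$ |

The constants are absolute, except for a dependence on $q\ge4$ in the last row. The upper bounds hold for all thresholds, values and edge weights. The lower bound in the first row uses unit parameters, whereas the constructions with positive loss use unequal values.

For instance, let $k=\lceil\log n\rceil$. Reallocation then saves only a constant factor when no loss is allowed. At a positive loss level it can save a factor $\Theta(\sqrt{n/\log n})$, even against an isolated defender who may lose twice as much. On planar networks the latter factor is bounded by a constant for all $k\ge1$ and all $n$.

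### 1.2 Other Related Work

Bai et al. (2021) give hardness results, a mixed integer program and a bi-criteria approximation for this game. They measure the saving due to reallocation experimentally. We know of no earlier tight bound on it for $k\ge1$.

Comparing static and adaptive solutions is a standard question in robust optimization (Bertsimas and Goyal 2010; El Housni, Goyal and Shmoys 2021). In the present game, one graph determines both the scenarios and the possible responses, and the defender may abandon different nodes in different scenarios. Defensive domination (Farley and Proskurowski 2004) also moves defenders along single edges, but its attacks are limited in size rather than radius.

Our upper bounds for general networks use ball growing, as in the sparse covers of Awerbuch and Peleg (1990). Applied directly, those covers give a bound of $O(k\,n^{1/\lceil k/2\rceil})$ when $L=0$. Section 3 refines this method and gives a matching lower bound. Covers do not directly handle $L>0$, because the losses of all clusters met by an attack add up.

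The greedy rule and uncrossing in Lemma 4.3 follow the polymatroid methods of Edmonds (1970). In Section 5, the grouping of nodes comes from the neighborhood covers of Grohe, Kreutzer and Siebertz (2017). That section also combines the sampling method of Clarkson and Shor (1989) with contraction, as Bousquet et al. (2021) do for balls in minor-free graphs.

## 2 Model Description

We use the model of Bai et al. (2021). The network is a connected undirected graph $G=(V,E)$ with at most $n$ nodes and hop distance $d$. A node $v$ has a threshold $\theta_v>0$ and a value $\alpha_v\ge0$. (A node of threshold $0$ can be replaced by one of threshold $1$ and value $0$.)

Let $N_j(u)=\{v:d(u,v)\le j\}$ and $N[S]=\bigcup_{v\in S}N_1(v)$. We write $\theta(S)=\sum_{v\in S}\theta_v$, and likewise for other node weights. Throughout,

$$g=\lceil k/2\rceil,\qquad \nu=n^{1/(g+1)}.$$

### 2.1 Defending Strategies

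The defender allocates $r_v\ge0$ to each node, using $R=r(V)$ in total. After an attack at $u$, each node $v$ may send up to $w_{vz}r_v$ to each neighbor $z$, where $w_{vz}\in[0,1]$, and up to $r_v$ altogether. A node is *defended* if it then holds at least its threshold.

**Definition 2.1 (Defending Result).** Given a strategy, let $D_u$ be the set of nodes of $N_k(u)$ that are defended when $u$ is attacked. The defending result is $\max_u\alpha(N_k(u)\setminus D_u)$.

All resource held by a set $S$ after reallocation was allocated inside $N[S]$. Hence

$$\theta(S)\le r(N[S])\qquad\text{for all }u\in V\text{ and }S\subseteq D_u.\tag{1}$$

Our upper bounds use no other property of reallocation. We call $v$ *defensible* if $\theta_v\le r(N_1(v))$. By (1), every node of every $D_u$ is defensible.

### 2.2 The Gain of Reallocation

An *isolated strategy* makes no transfers. We identify it with the set $D$ that it defends. Its cost is $\theta(D)$ and its result is $\max_u\alpha(N_k(u)\setminus D)$.

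**Definition 2.2 (Gain).** Let $R^*(L)$ be the least resource that achieves result at most $L$. Let $R^{\rm iso}(L)$ be the same minimum over isolated strategies. Define

$$\Gamma(n,k,\epsilon)=\sup\frac{R^{\rm iso}((1+\epsilon)L)}{R^*(L)},$$

where the supremum is over instances with at most $n$ nodes and over $L\ge0$ with $R^*(L)>0$.

**Remark.** For $k=0$ the gain is $n$. Each defensible node costs at most $R$, and a star with unit parameters attains the bound. From now on $k\ge1$. A one-node instance shows that $\Gamma\ge1$. We read $1/0$ as $\infty$.

## 3 Perfect Defending Strategies

We begin with strategies of result $0$, called *perfect*. This case introduces a tool that is needed for the general bound.

**Theorem 3.1.** *For every $k\ge1$, every instance with at most $n$ nodes satisfies $R^{\rm iso}(0)\le\nu R^*(0)$.*

Fix an allocation $r$, a set $W\subseteq V$ and a number $\rho>0$. A *$\rho$-core* of $W$ is a subset $C\subseteq W$ that maximizes $\theta(C)-\rho\,r(N[C])$.

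**Lemma 3.2.** *Every $\rho$-core $C$ of $W$ has the following properties.*

*(a) $\theta(W\setminus C)\le\rho R$.*

*(b) $\theta(C\cap N[T])\ge\rho\,r(T)$ for every $T\subseteq N[C]$.*

*(c) If $C$ is nonempty and its nodes are defensible, then some node $x$ satisfies*

$$\theta(C\cap N_1(x))\ge\frac{\theta(C)^2}{n\,r(N[C])}.$$

*Proof.* For (a), compare $C$ with $W$. For (b), compare $C$ with $C\setminus N[T]$, whose closed neighborhood lies in $N[C]\setminus T$. For (c), the Cauchy–Schwarz inequality gives

$$\frac{\theta(C)^2}{n}\le\sum_{v\in C}\theta_v^2\le\sum_{v\in C}\theta_v\,r(N_1(v))=\sum_{x\in N[C]}r_x\,\theta(C\cap N_1(x)).\qquad\square$$

For the node $x$ in (c), write $C_j=C\cap N_j(x)$. Taking $T=N[C_j]$ in (b) yields

$$\theta(C_{j+2})\ge\rho\,r(N[C_j]).\tag{2}$$

*Proof of Theorem 3.1.* Fix a perfect strategy using resource $R$. Let $W$ be the set of nodes of positive value, which we may assume is nonempty. Then $R^{\rm iso}(0)=\theta(W)$, and all nodes of $W$ are defensible.

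Let $\rho$ be the maximum of $\theta(S)/r(N[S])$ over nonempty $S\subseteq W$, attained at $C$. Then $C$ is a $\rho$-core and $\theta(W)\le\rho R$. Lemma 3.2(c) gives $\theta(C_1)\ge\rho\,\theta(C)/n$.

For $j\le k$ we have $C_j\subseteq D_x$. Thus (1) and (2) give $\theta(C_{j+2})\ge\rho\,\theta(C_j)$. Using this for $j=1,3,\dots,2g-1$, we obtain

$$\theta(C)\ge\theta(C_{2g+1})\ge\rho^{g+1}\theta(C)/n.$$

Therefore $\rho\le\nu$. $\square$

The bound is tight for every $k$. The proof is a random construction and appears in the appendix.

**Theorem 3.3.** *For all $n,k\ge1$, there is an instance with at most $n$ nodes, and with all thresholds, values and edge weights equal to $1$, such that $R^{\rm iso}(0)\ge(\nu/90)R^*(0)$.*

## 4 Defending Strategies with Positive Loss

We now determine the gain in general.

**Theorem 4.1.** *Let $1\le k\le n$ and $\epsilon\ge0$, and put $\mu=\min\{n/k,\sqrt{n/(k\epsilon)}\}$. Then*

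$$\tfrac1{90}\max\{\nu,\mu\}\ \le\ \Gamma(n,k,\epsilon)\ \le\ 64\max\{\nu,\mu\}.$$

We first prove the lower bound. We then remove reallocation without increasing the loss, and finally use the factor $1+\epsilon$ to reduce the cost.

### 4.1 Lower Bound

**Lemma 4.2.** *Let $m,k\ge1$ be integers, let $\epsilon\ge0$, and put $M=\lfloor2\epsilon m\rfloor+1$. There is an instance with at most $4kmM$ nodes such that*

$$0<R^*(m)\le M\qquad\text{and}\qquad R^{\rm iso}((1+\epsilon)m)\ge mM/2.$$

*Its graph is a tree if $M=1$.*

*Proof.* Take nodes $v_{ij}$ of threshold and value $1$, arranged in rows $1\le i\le M$ and columns $1\le j\le m$. Add the following.

- For each row $i$, add a node $s_i$ adjacent to the whole row.
- For each column $j$, add a node $z_j$ of threshold $M$ and value $m$.
- For each column $j$, add a node $a_j$. Join it to $z_j$ and to each node of the column by paths of length $k$ with new interior nodes.

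All remaining thresholds are $1$, all remaining values are $0$, and all edge weights are $1$. There are $M+kmM+m(k+1)\le4kmM$ nodes.

The valuable nodes nearest to $a_j$ are $z_j$ and those of column $j$, all at distance exactly $k$. Consequently, an attack outside $\{a_1,\dots,a_m\}$ cannot reach a valuable node through any $a_j$. It reaches at most one row or one node $z_j$, and causes loss at most $m$.

Allocate one unit to each $s_i$. When $a_j$ is attacked, send these units to column $j$. Only $z_j$ is lost, so $R^*(m)\le M$. With no resource this attack causes loss $m+M$, so $R^*(m)>0$.

Now consider an isolated strategy of result at most $(1+\epsilon)m$. For each $j$, it either defends $z_j$ or leaves at most $\epsilon m<M/2$ nodes of column $j$ undefended. In both cases it spends at least $M/2$ on $z_j$ and that column. $\square$

If $\mu\ge8$, choose $m=\lfloor\mu/8\rfloor\ge\mu/16$. The instance has at most $4km+8k\epsilon m^2\le n$ nodes, so $\Gamma\ge\mu/32$. If $\mu<8$, the same inequality follows from $\Gamma\ge1$. Together with Theorem 3.3, this proves the lower bound of Theorem 4.1.

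### 4.2 Removing Reallocation without Additional Loss

Different attacks may lead the defender to protect very different sets. The next lemma replaces all of these choices by one set.

An *account* is a set $A\subseteq V$ with a budget $c_A\ge0$. Several accounts may have the same set. Given finitely many accounts and sets $Y\subseteq B\subseteq V$, we call $Y$ *payable inside $B$* if

$$\theta(S)\le\sum_{A\subseteq B,\ A\cap S\ne\emptyset}c_A\qquad\text{for all }S\subseteq Y.$$

**Lemma 4.3.** *For every finite family of accounts, there is a set $D\subseteq\bigcup_AA$ with $\theta(D)\le2\sum_Ac_A$ such that $\alpha(D\cap B)\ge\alpha(Y)$ whenever $Y$ is payable inside $B$.*

*Proof.* The function

$$f(Z)=\theta(Z)-2\sum_{A\cap Z\ne\emptyset}c_A$$

is supermodular. Order the nodes so that the ratios $\lambda_i=\alpha_{v_i}/\theta_{v_i}$ are nonincreasing. Starting from $D=\emptyset$, accept each node $v$ in turn if $f(Z)\le0$ for all $Z\subseteq D\cup\{v\}$. A node that lies in no account is rejected. The cost bound follows from $f(D)\le0$.

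Let $Y$ be payable inside $B$. Let $D^i$ and $Y^i$ be the parts of $D$ and $Y$ among the first $i$ nodes. We claim that

$$\theta(D^i\cap B)\ge\theta(Y^i).\tag{3}$$

Choose $Z\subseteq D^i\cup Y^i$ maximizing $f$.

First, $Z$ contains $Y^i\setminus D^i$. Indeed, a node $v\in Y^i\setminus D^i$ was rejected, so some $Z_v\subseteq D^i\cup\{v\}$ has $f(Z_v)>0$. If $v\notin Z$, then $Z\cap Z_v\subseteq D$, and

$$f(Z\cup Z_v)\ge f(Z)+f(Z_v)-f(Z\cap Z_v)>f(Z).$$

This contradicts the choice of $Z$.

Second, $f(Z\setminus B)\le f(Z)$, and $Z\setminus B$ meets no account contained in $B$. Hence

$$\theta(Z\cap B)\ge2\sum_{A\subseteq B,\ A\cap Z\ne\emptyset}c_A\ge2\theta(Z\cap Y).$$

It follows that $\theta((Z\cap B)\setminus Y)\ge\theta(Z\cap Y)\ge\theta(Y^i\setminus D^i)$. The sets $(Z\cap B)\setminus Y$ and $Y^i\cap D^i$ are disjoint subsets of $D^i\cap B$. This proves (3).

Finally, set $\lambda_{|V|+1}=0$, multiply (3) by $\lambda_i-\lambda_{i+1}$ and sum over $i$. The result is $\alpha(D\cap B)\ge\alpha(Y)$. $\square$

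We obtain accounts from a small breadth-first layer around each node.

**Lemma 4.4.** *Fix a strategy, a set $C\subseteq V$ and an integer $1\le\ell\le k$. There is $D\subseteq C$ such that $\alpha(D\cap N_k(u))\ge\alpha(D_u\cap C)$ for all $u$, and*

$$\theta(D)\le2R+\frac4\ell\sum_{s\in N[C]}r_s\,|N_\ell(s)|.$$

*Proof.* For each $s\in N[C]$, choose $j\in\{1,\dots,\ell\}$ such that at most $|N_\ell(s)|/\ell$ nodes are at distance exactly $j$ from $s$. Let $s$ open the following accounts, each with budget $r_s$:

- the set $C\cap N_1(s)$;
- the sets $C\cap N_1(s)\cap N_i(x)$, for $d(s,x)=j$ and $i\in\{j-1,j\}$.

We claim that every $v\in C\cap N_1(s)\cap N_k(u)$ belongs to an account of $s$ contained in $N_k(u)$. If $d(u,s)\le k-1$, the first account works.

Otherwise $d(u,s)\ge j\ge d(v,s)$, so a shortest path from $u$ to $v$ contains a node $x$ with $d(s,x)=j$. Put $i=d(x,v)\in\{j-1,j,j+1\}$. Then $C\cap N_1(s)\cap N_i(x)$ is an account of $s$; for $i=j+1$ it is the first one. It contains $v$, and it lies in $N_k(u)$ because $d(u,x)+i\le k$. This proves the claim.

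Thus, for $S\subseteq D_u\cap C$, each $s\in N[S]$ has an account that meets $S$ and lies in $N_k(u)$. By (1), $D_u\cap C$ is payable inside $N_k(u)$. Now apply Lemma 4.3. $\square$

Taking $C=V$ and $\ell=k$ shows that Example 1.1 is tight up to a constant.

**Corollary 4.5.** *For all $k\ge1$ and $L\ge0$, we have $R^{\rm iso}(L)\le(2+4n/k)R^*(L)$.*

### 4.3 Bi-criteria Upper Bound

Corollary 4.5 gives the upper bound of Theorem 4.1 when $\mu=n/k$. The next lemma gives it in the remaining case.

**Lemma 4.6.** *Let $k\ge1$, $\epsilon>0$ and $\rho=\max\{8\nu,\sqrt{8n/(k\epsilon)}\}$. Then $R^{\rm iso}((1+\epsilon)L)\le8\rho R^*(L)$ for all $L\ge0$.*

*Proof.* Fix a strategy with resource $R$ and result at most $L$. The case $R=0$ is trivial, and Theorem 3.1 covers $L=0$. So assume $R,L>0$.

**Step 1: discard nodes of low value per unit of threshold.** Let $W$ consist of the defensible nodes with $\alpha_v\ge(\epsilon L/R)\theta_v$. Since $\theta(D_u)\le R$, we have $\alpha(D_u\setminus W)\le\epsilon L$. It therefore suffices to find $D$ with $\theta(D)\le8\rho R$ and

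$$\alpha(D\cap N_k(u))\ge\alpha(D_u\cap W)\qquad\text{for all }u.\tag{4}$$

The nodes of $W$ lost in one attack have total value at most $L$, and hence total threshold at most $R/\epsilon$. By (1),

$$\theta(S)\le r(N[S])+R/\epsilon\qquad\text{for all }u\text{ and }S\subseteq W\cap N_k(u).\tag{5}$$

Let $h=\lfloor k/4\rfloor$. Call $S\subseteq W$ a *pocket* if it lies in some $N_h(x)$ and $\theta(S)>2r(N[S])$. Take a maximal family of disjoint pockets. Let $P$ be its union and let $Q=W\setminus P$. Then $Q$ contains no pocket.

**Step 2: show that $\theta(Q)\le2\rho R$.** Suppose otherwise, and let $C$ be a $\rho$-core of $Q$. By Lemma 3.2, $\theta(C)>\rho R$, and there is a node $x$ for which the sets $C_j=C\cap N_j(x)$ satisfy $\theta(C_1)\ge\rho^2R/n$.

We prove by induction that, for $j=2i+1\le k$,

$$\theta(C_j)\ge(\rho/2)^i\rho^2R/n\qquad\text{and}\qquad r(N[C_j])\ge\theta(C_j)/2.\tag{6}$$

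The first inequality holds for $j=1$. For larger $j$ it follows from (2) and the induction hypothesis. If $j\le h$, the second inequality holds because $C_j$ is not a pocket. If $j>h$, then $(\rho/2)^i\ge4^i\ge j>k/4$, so

$$\theta(C_j)\ge\frac{k\rho^2R}{4n}\ge\frac{2R}{\epsilon}.$$

The second inequality then follows from (5).

For $j=2g-1$, (6) gives $R\ge2(\rho/2)^{g+1}R/n\ge2R$, a contradiction.

**Step 3: bound the threshold of the pockets near a node.** If $k\le3$, a pocket would be a single node that is not defensible. So $P=\emptyset$, and $D=Q$ completes the proof.

Assume $k\ge4$, and put $\ell=k-2h-1\ge k/4$. Fix a node $x$, and let $S$ be the union of the chosen pockets that meet $N_{\ell+1}(x)$. Then $S\subseteq N_k(x)$. The pockets are disjoint, so $\theta(S)\ge2r(N[S])$. With (5), this gives

$$\theta(P\cap N_{\ell+1}(x))\le\theta(S)\le2R/\epsilon.\tag{7}$$

**Step 4: apply Lemma 4.4 to a core.** Let $C'$ be a $\rho$-core of $P$. By Lemma 3.2(b) and (7), every node $x$ satisfies $r(N[C']\cap N_\ell(x))\le2R/(\epsilon\rho)$. Hence

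$$\sum_{s\in N[C']}r_s|N_\ell(s)|=\sum_{x\in V}r(N[C']\cap N_\ell(x))\le\frac{2nR}{\epsilon\rho}.$$

Lemma 4.4 gives $D'\subseteq C'$ with $\alpha(D'\cap N_k(u))\ge\alpha(D_u\cap C')$ for all $u$, and

$$\theta(D')\le2R+\frac{32nR}{k\epsilon\rho}\le(2+4\rho)R.$$

The set $D=Q\cup(P\setminus C')\cup D'$ satisfies (4). By Step 2 and Lemma 3.2(a), its cost is at most $(2\rho+\rho+2+4\rho)R\le8\rho R$. $\square$

## 5 Planar and Minor-Free Networks

The instances of Lemma 4.2 contain subdivisions of $K_{m,M}$. In this section we show that excluding a minor bounds the gain independently of both $n$ and $k$, for each $\epsilon>0$.

Fix $q\ge4$. We use two known facts about $K_q$-minor-free graphs.

- **Density** (Mader 1967). There is $\delta=\delta(q)\ge1$ such that every such simple graph on $p$ nodes has at most $\delta p$ edges.
- **Weak coloring** (van den Heuvel et al. 2017, Theorem 1.4). Let $\kappa=5(q-3)\binom q2$. The nodes can be ordered so that, for every $x$, at most $\kappa$ nodes $s$ are the least node of some path of length at most $2$ from $x$ to $s$.

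**Theorem 5.1.** *If $G$ is $K_q$-minor-free, $k\ge1$, $\epsilon>0$ and $L\ge0$, then*

$$R^{\rm iso}((1+\epsilon)L)\le\kappa\left(\frac{625\delta^2}{\epsilon}+16\delta+2\right)R^*(L).$$

The difficulty comes from nodes whose neighborhoods are only partly reached by an attack. The next lemma, proved in the appendix, lets us handle most of them with a constant number of accounts each.

**Lemma 5.2.** *Let $G$ be $K_q$-minor-free, with node weights $\omega_s\ge0$, and let $\eta>0$. Suppose that sets $F(y)$ satisfy $N_{k-1}(y)\subseteq F(y)\subseteq N_k(y)$ and $\omega(F(y))\le\eta$ for all $y$. Put $F^+(u)=\bigcup_{y\in N_1(u)}F(y)$. Then there are sets $X_s\subseteq V$ of size at most $4\delta$ such that, for every $u$, the set*

$$F'(u)=F(u)\cup\{s\in F^+(u):u\notin X_s\}$$

*has weight at most $25\delta\eta$.*

*Proof of Theorem 5.1.* Fix a strategy with resource $R$ and result at most $L$, and order the nodes as above.

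**Groups.** Let $V_s$ be the set of defensible nodes $v$ for which $s$ is the least node of $N_1(v)$. Put $c_s=r(N[V_s])$. The groups are disjoint, and $V_s\subseteq N_1(s)$. If $x\in N[V_s]$, then $s$ is the least node of a path of length at most $2$ from $x$ to $s$. Together with (1), this gives

$$\sum_sc_s\le\kappa R,\qquad\theta(D_u\cap V_s)\le c_s,\qquad\theta_v\le c_s\ \text{ for }v\in V_s.\tag{8}$$

If $L=0$, every valuable node is defensible, and those of $V_s$ all belong to $D_s$. Defending all valuable nodes then costs at most $\kappa R$. So assume $L>0$.

**Heads and tails.** Put $\tau=625\delta^2/\epsilon$. If $\theta(V_s)\le(\tau+1)c_s$, let $H_s=V_s$ and $\omega_s=0$. Otherwise, sort $V_s$ by nonincreasing $\alpha_v/\theta_v$, and let $H_s$ be the shortest prefix of total threshold at least $(\tau+1)c_s$. In this case let $\omega_s=c_s\alpha_v/\theta_v$, where $v$ is the last node of the prefix.

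Write $T_s=V_s\setminus H_s$. By (8), for every $u$,

$$\theta(H_s)\le(\tau+2)c_s,\qquad\alpha(D_u\cap T_s)\le\omega_s,\qquad\alpha(H_s\setminus D_u)\ge\tau\omega_s.\tag{9}$$

An attack at $u$ reaches all of $H_s$ whenever $s\in N_{k-1}(u)$. The last inequality therefore gives $\omega(N_{k-1}(u))\le L/\tau$.

**Accounts for the tails.** Apply Lemma 5.2 to $F_0(u)=N_{k-1}(u)$, obtaining sets $X^1_s$ and $F_1=F_0'$. Since $F_0^+(u)=N_k(u)$, we can apply it again to $F_1$, obtaining $X^2_s$ and $F_2=F_1'$. Then

$$\omega(F_2(u))\le625\delta^2L/\tau=\epsilon L.$$

Let $s$ open the accounts $T_s\cap N_{k-1}(y)$ for $y\in X^1_s$, and $T_s\cap N_k(y)$ for $y\in X^2_s$. Each has budget $c_s$, so the total budget is at most $8\delta\kappa R$.

We claim that

$$Y_u=\bigcup_{s\notin F_2(u)}(D_u\cap T_s)$$

is payable inside $N_k(u)$. By (8), it suffices to place each $v\in Y_u\cap T_s$ in an account of $s$ contained in $N_k(u)$. There are two cases.

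- If $s\in F_1^+(u)$, then $u\in X^2_s$ because $s\notin F_2(u)$. The account $T_s\cap N_k(u)$ works.
- Otherwise $d(u,s)>k$, since $F_1^+(u)\supseteq N_k(u)$. Hence $d(u,v)=k$. Let $y$ follow $u$ on a shortest path to $v$. Then $s\in N_k(y)=F_0^+(y)$ but $s\notin F_1(y)$, so $y\in X^1_s$. The account $T_s\cap N_{k-1}(y)$ works.

Lemma 4.3 now gives $D'\subseteq\bigcup_sT_s$ of cost at most $16\delta\kappa R$, with $\alpha(D'\cap N_k(u))\ge\alpha(Y_u)$ for all $u$. Defend $D'$ and all the heads $H_s$. By (8) and (9), the cost is at most $\kappa(\tau+2+16\delta)R$. The loss at $u$ is at most $L+\omega(F_2(u))\le(1+\epsilon)L$. $\square$

**Corollary 5.3.** *For $1\le k\le n$ and $\epsilon\ge0$, the gain restricted to trees, to planar graphs, or to $K_q$-minor-free graphs for fixed $q\ge4$ is $\Theta(1+\min\{n/k,1/\epsilon\})$.*

*Proof.* The upper bound follows from Theorem 5.1 and Corollary 4.5. For the lower bound, let $m=\lfloor\frac14\min\{n/k,1/\epsilon\}\rfloor$. If $m\ge1$, Lemma 4.2 has $M=1$ and gives a tree with at most $n$ nodes and ratio at least $m/2$. Otherwise a single node suffices. $\square$

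## References

Awerbuch, B.; and Peleg, D. 1990. Sparse partitions. In *FOCS*.

Bai, R.; Lin, H.; Yang, X.; Wu, X.; Li, M.; and Jia, W. 2021. Defending against contagious attacks on a network with resource reallocation. In *AAAI*. arXiv:2012.01036.

Bai, R.; Lin, H.; Yang, X.; Wu, X.; Li, M.; and Jia, W. 2023. Stackelberg security games with contagious attacks on a network: Reallocation to the rescue. *JAIR* 77: 487–515.

Bertsimas, D.; and Goyal, V. 2010. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research* 35.

Bousquet, N.; Cames van Batenburg, W.; Esperet, L.; Joret, G.; Lochet, W.; Muller, C.; and Pirot, F. 2021. Packing and covering balls in graphs excluding a minor. *Combinatorica* 41. arXiv:2001.04517.

Clarkson, K. L.; and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

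Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

El Housni, O.; Goyal, V.; and Shmoys, D. 2021. On the power of static assignment policies for robust facility location problems. In *IPCO*.

Farley, A. M.; and Proskurowski, A. 2004. Defensive domination. *Congressus Numerantium* 168.

Fotakis, D.; Pagh, R.; Sanders, P.; and Spirakis, P. 2005. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems* 38.

Gan, J.; An, B.; and Vorobeychik, Y. 2015. Security games with protection externalities. In *AAAI*.

Grohe, M.; Kreutzer, S.; and Siebertz, S. 2017. Deciding first-order properties of nowhere dense graphs. *Journal of the ACM* 64.

Li, M.; Tran-Thanh, L.; and Wu, X. 2020. Defending with shared resources on a network. In *AAAI*.

Mader, W. 1967. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen* 174.

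van den Heuvel, J.; Ossona de Mendez, P.; Quiroz, D.; Rabinovich, R.; and Siebertz, S. 2017. On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics* 66. arXiv:1602.09052.

## A Missing Proofs

### Proof of Theorem 3.3

If $\nu<90$, take a single node. Otherwise put

$$\Delta=\lfloor\nu/9\rfloor-3,\qquad m=(3\Delta)^g,\qquad M=22m.$$

Create $M\Delta$ *sites* and three classes of $M$ *depots*. Each depot has $\Delta$ slots. Independently for each class, choose a uniformly random bijection between the sites and the slots of that class. Join each site to the three depots that own its slots. The number of nodes is

$$22(3\Delta)^g(\Delta+3)\le(9(\Delta+3))^{g+1}\le n.$$

We show that the following holds with positive probability.

> (∗) For every site $v$, every set $S$ of sites in $N_{2g}(v)$ is adjacent to at least $|S|/2$ depots.

We count violations of Hall's condition, as in the analysis of cuckoo hashing (Fotakis et al. 2005). Since the ball itself is random, we reveal it gradually.

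Fix $v$, call it discovered, and reveal its three slots. Perform $g$ rounds. In each round, process the depots adjacent to sites discovered before that round. For each unrevealed slot of such a depot, reveal its site, which is necessarily new. Then immediately reveal the other two slots of that site, and call these two choices *fresh*. For $v$, call its last two choices fresh.

This process discovers exactly the sites of $N_{2g}(v)$, of which there are at most $m$. Given the history, a fresh choice is uniform among at least $M\Delta-m\ge M\Delta/2$ slots. It therefore falls in any specified set of $a$ depots with probability at most $2a/M$.

Suppose that a set $S$ of $t$ discovered sites violates (∗). Each site has three depots, so $t\ge7$. Among the $2t$ fresh choices of $S$, mark those whose depot differs from the depots of all earlier fresh choices of $S$. Fewer than $t/2$ choices are marked.

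There are at most $\binom mt4^t$ ways to specify the positions of $S$ in the discovery order together with the marks. For a fixed specification, each of the more than $3t/2$ unmarked choices must fall in the depot of an earlier marked choice. Each does so with conditional probability at most $t/M$. Thus (∗) fails at $v$ with probability at most

$$\sum_{t=7}^m\binom mt4^t\left(\frac tM\right)^{3t/2}\le\sum_{t=7}^m\left(\frac{4em}M\right)^t\left(\frac tM\right)^{t/2}\le\frac1{M^2}\sum_{t\ge1}\frac{t^2}{2^t}=\frac6{M^2}.$$

A union bound over the sites gives failure probability at most $6\Delta/M<1$.

Fix a graph satisfying (∗) and take one connected component, with all parameters equal to $1$. If it has $b$ depots, then it has $b\Delta/3$ sites. Hence $R^{\rm iso}(0)=b(\Delta+3)/3$.

Allocate three units to each depot. An attack at a site $v$ reaches only sites in $N_{2g}(v)$. An attack at a depot reaches sites at odd distance at most $2g-1$, and these lie in $N_{2g}(v)$ for any adjacent site $v$. In both cases, (∗) and Hall's theorem assign the attacked sites to adjacent depots, with at most two sites per depot. Each depot supplies its sites and keeps at least one unit.

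Therefore $R^*(0)\le3b$, and the ratio is at least $(\Delta+3)/9\ge\nu/90$. $\square$

### Proof of Lemma 5.2

Call $(u,s)$ a *pair* if $s\in F^+(u)\setminus F(u)$. For $U,Z\subseteq V$, let $e(U,Z)$ be the sum of $\omega_s$ over all pairs $(u,s)\in U\times Z$. We first prove that

$$e(U,Z)\le12\delta\eta|U|+2\delta\,\omega(Z).\tag{10}$$

Sample each $s\in Z$ independently with probability $p_s=\omega_s/(6\eta)$. This is at most $1/6$ because $s\in F(s)$.

For a sampled $s$, let $I_s$ consist of the nodes in $N_{k-1}(s)$ whose unique nearest sampled node is $s$. Every shortest path from a node of $I_s$ to $s$ stays in $I_s$, so $I_s$ is connected. Form the *cell* of $s$ by adding to $I_s$ each adjacent node $y$ for which $s$ is the only sampled member of $F(y)$.

Every node $z$ in the cell of $s$ satisfies $s\in F(z)$. An added node therefore lies in no other cell. The sets $I_s$ are also disjoint, so the cells are disjoint connected sets.

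Consider a pair $(u,s)\in U\times Z$. Choose a neighbor $y$ of $u$ with $s\in F(y)$, and then choose $x\in N_1(y)$ with $d(x,s)\le k-1$. The set $F(u)\cup F(y)\cup F(x)$ has weight at most $3\eta$. Hence, with probability at least $p_s/2$, its only sampled member is $s$. In that event $x\in I_s$, the node $y$ lies in the cell of $s$, and $u$ lies in no cell.

Contract the cells, keep the nodes of $U$ that lie in no cell, and delete all other nodes. Distinct pairs for which the event occurs give distinct edges of this minor. The density bound, in expectation, yields

$$\frac{e(U,Z)}{12\eta}\le\delta\left(|U|+\frac{\omega(Z)}{6\eta}\right),$$

which is (10).

Now start with $U=Z=V$. While both sets are nonempty, perform one of the following steps.

- If some $s\in Z$ forms pairs $(u,s)$ with at most $4\delta$ nodes $u\in U$, let $X_s$ be the set of these nodes and remove $s$ from $Z$.
- If some $u\in U$ has $e(\{u\},Z)\le24\delta\eta$, remove $u$ from $U$.

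One step is always available. Otherwise $e(U,Z)\ge4\delta\,\omega(Z)$ and $e(U,Z)>24\delta\eta|U|$, and averaging these inequalities contradicts (10). At the end, set $X_s=\emptyset$ for every $s$ still in $Z$.

If $(u,s)$ is a pair with $u\notin X_s$, then $u$ was removed while $s$ was still in $Z$. For each $u$, such nodes $s$ have total weight at most $24\delta\eta$. Therefore $\omega(F'(u))\le\eta+24\delta\eta\le25\delta\eta$. $\square$
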